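\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\cA{{\mathcal A}}
\newcommand\cF{{\mathcal F}}
\newcommand\cK{{\mathcal K}}
\newcommand\cL{{\mathcal L}}
\newcommand\cY{{\mathcal Y}}
\newcommand\an{{\mathsf a}}
\newcommand\fm{{\mathfrak m}}
\newcommand\fj{{\mathfrak j}}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Multivariate Jacobi polynomials at high temperature\\
and the long-time behavior of quantum beta Jacobi processes}
\author{Claude}
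\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate Jacobi polynomials $P_\lambda$ are the orthonormal symmetric polynomials of the beta Jacobi ensemble with weight $x^a(1-x)^b$, $a,b>-1$. They give the eigenstates of the Calogero--Sutherland model of type $BC$. We study them in the regime $\beta N\to 2c$, for any $c>-\min(1,a+1,b+1)$. Suppose that the proportions of parts of $\lambda$ equal to $0,1,2,\dots$ converge to a probability vector. We show that the empirical distribution of the ensemble weighted by $P_\lambda^2$ converges in law to an explicit measure depending on independent uniform phases. The empty partition gives the measure of associated Jacobi polynomials found by Trinh and Trinh. For $\beta=2c/N$ with $c>0$, and product initial states with an analytic zero-free factor, we then determine the empirical distribution under the Schr\"odinger evolution at all times $o(N)$. It follows a deterministic mean-field motion for times $o(\sqrt N)$. Unless the factor is constant, this range is sharp: the phases become Gaussian at times of order $\sqrt N$, and uniform between $\sqrt N$ and $N$.
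\end{abstract}

\section{Introduction}

The beta Jacobi ensemble is the probability measure
\begin{equation}\label{BJE}
 d\Prob_N = Z^{-1}\prod_{i<j}|x_i-x_j|^{2\kappa}\prod_{i=1}^N x_i^a(1-x_i)^b\,dx_i
 \quad\text{on }[0,1]^N,\qquad \kappa=\beta/2,\quad a,b>-1 .
\end{equation}
In the high temperature regime $\kappa N\to c\ge0$, Trinh and Trinh \cite{TT} identified the limit $\nu_{a,b,c}$ of the empirical distribution $L_N=N^{-1}\sum_i\delta_{x_i}$. Its Jacobi matrix comes from that of the Jacobi polynomials by the shift $n\mapsto n+c$, apart from one exceptional coefficient. The Gaussian and Laguerre weights lead in the same way to associated Hermite and Laguerre polynomials \cite{ABG,DS,TTL}. Gaussian fluctuations around $\nu_{a,b,c}$ were obtained in \cite{NTT}.

The measure \eqref{BJE} is stationary for the beta Jacobi process, also studied in \cite{TT}, whose generator is
\[
 \cL=\sum_{i=1}^N\bigg[x_i(1-x_i)\partial_i^2+\Big(a+1-(a+b+2)x_i+2\kappa\sum_{j\ne i}\frac{x_i(1-x_i)}{x_i-x_j}\Big)\partial_i\bigg].
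\]
Order the partitions $\lambda=(\lambda_1\ge\dots\ge\lambda_N\ge0)$ by size, and lexicographically within each size. Orthonormalizing the monomial symmetric polynomials in $L^2(\Prob_N)$ in this order gives the multivariate Jacobi polynomials $P_\lambda$, with positive leading coefficients. They satisfy \cite{Las}
\begin{equation}\label{energy}
 \cL P_\lambda=-E_\lambda P_\lambda,\qquad E_\lambda=\sum_i\lambda_i\big(\lambda_i+a+b+1+2\kappa(N-i)\big).
\end{equation}
After conjugation by the square root of the density, $-\cL$ is the Calogero--Sutherland Hamiltonian of type $BC$, up to a constant. In its eigenstate with label $\lambda$, the particles have the law $P_\lambda^2\,d\Prob_N$.

From this point of view, associated Jacobi polynomials describe the ground state. What replaces them in the other eigenstates? And what does the unitary group $e^{it\cL}$, which we call the quantum beta Jacobi process, do to a beta ensemble over times that grow with $N$? One family of probability measures answers both questions.

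We first define this family. Fix $c>-\min(1,a+1,b+1)$ and put $\gamma=(a+b+1)/2$. Let $\zeta=(\zeta_n)_{n\ge0}$ be a unit vector in complex $\ell^2$, and write $g_n=|\zeta_n|^2$. Set
\begin{gather}
 y_n^-=n+\gamma+c\sum_{k<n}g_k,\qquad y_n^+=y_n^-+cg_n,\qquad
 \eta_j=\begin{cases}y_j^+,&j\ge0,\\-y_{-j}^-,&j<0,\end{cases}\label{eta}\\
 F_k(\xi)=\frac{(\xi+y_k^+)(\xi-y_k^-)}{(\xi-y_k^+)(\xi+y_k^-)},\qquad
 A_j=\bigg(\frac{|\eta_j+\gamma|}{y_{|j|}^++y_{|j|}^-}\prod_{k\ge0,\ k\ne|j|}F_k(\eta_j)\bigg)^{1/2},\label{A}
\end{gather}
for $j\in\Z$, where the fraction in $A_0$ is understood to be $1$. Let $u\in\ell^2(\Z)$ be the vector
\[
 u_j=A_j\zeta_{|j|}.
\]
Define a Hermitian matrix $s$, indexed by $\Z$, by
\begin{equation}\label{s}
\begin{aligned}
 s_{jk}&=\frac{2c\,u_j\bar u_k}{\eta_j+\eta_k}\quad(|j|\ne|k|),&\qquad
 s_{j,-j}&=2A_jA_{-j}\quad(j\ne0),\\
 s_{jj}&=\frac{\gamma+c|u_j|^2}{\eta_j}\quad(j\ne0),&
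 s_{00}&=1-2c\sum_{k\ne0}\frac{|u_k|^2}{\eta_0+\eta_k}.
\end{aligned}
\end{equation}
Let $r$ be the block diagonal matrix that acts on the coordinates $(n,-n-1)$, $n\ge0$, by
\begin{equation}\label{r}
 \begin{pmatrix}\rho_n&\sqrt{1-\rho_n^2}\\ \sqrt{1-\rho_n^2}&-\rho_n\end{pmatrix},\qquad \rho_n=\frac{a-b}{2\eta_n+1}.
\end{equation}
We will see that $s^2=r^2=1$ and $\|u\|=1$. Hence there is a unique probability measure $\nu_\zeta$ on $[0,1]$ with
\[
 \int x^k\,d\nu_\zeta=\bra{u,X^ku},\quad k=0,1,\dots,\qquad X=\tfrac14(s+r)^2 .
\]
It does not change when $\zeta$ is multiplied by a global phase. Inner products are linear in the second argument, and we write $\bra{\mu,h}=\int h\,d\mu$ for a measure $\mu$.

Let $m_n(\lambda)$ be the number of indices $i\le N$ with $\lambda_i=n$. Here is our first result.

\begin{theorem}\label{thm:static}
Let $a,b>-1$ and $\kappa N\to c>-\min(1,a+1,b+1)$. Let $\lambda=\lambda^{(N)}$ satisfy $m_n(\lambda)/N\to g_n$ for every $n\ge0$, where $\sum_ng_n=1$. Then under $P_\lambda^2\,d\Prob_N$, the empirical distribution $L_N$ converges in law to
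\[
 \nu_\zeta,\qquad \zeta_n=\sqrt{g_n}\,e^{i\theta_n},
\]
with $\theta_0,\theta_1,\dots$ independent and uniform on $[0,2\pi)$. The limit is deterministic if and only if some $g_n$ equals $1$. For $g_0=1$ it is the associated Jacobi measure $\nu_{a,b,c}$.
\end{theorem}

Formula \eqref{eta} explains the shift in \cite{TT}. Level $n$ is displaced by $c$ times the proportion of parts below it. In the ground state this proportion is $1$ for $n\ge1$ and $0$ for the exceptional level $n=0$. Negative values of $\beta$ are allowed, and the bound on $c$ is the threshold below which \eqref{BJE} cannot be normalized. Theorem~\ref{thm:static} is a special case of Theorem~\ref{thm:general}, which deals with superpositions of the $P_\lambda$.

Our second result is about the dynamics. Let $f$ be holomorphic near $[0,1]$, without zeros on $[0,1]$, and put
\begin{equation}\label{initial}
 \Psi_N=\text{const}\cdot\prod_{i=1}^Nf(x_i),\qquad \|\Psi_N\|_{L^2(\Prob_N)}=1,\qquad \Psi_N(t)=e^{it\cL}\Psi_N .
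\end{equation}
Let $L_N(t)$ be the empirical distribution of a sample from $|\Psi_N(t)|^2d\Prob_N$. At time zero this is the beta ensemble with weight $|f(x)|^2x^a(1-x)^b$. For two sequences of random probability measures on $[0,1]$, we write $\mu_N\approx\mu_N'$ if the Prokhorov distance between their laws tends to zero. For a unit vector $\zeta$, define
\begin{equation}\label{flow}
 \zeta_n(t)=e^{-it\omega_n}\zeta_n,\qquad
 \omega_n=\sum_{0\le j<n}(2\eta_j+1)=n(n+a+b+1)+2c\sum_{k<n}(n-k)|\zeta_k|^2 .
\end{equation}

\begin{theorem}\label{thm:dynamic}
Let $a,b>-1$, $c>0$, $\kappa=c/N$, and let $f$ be holomorphic near $[0,1]$ and zero-free on $[0,1]$. There are a unit vector $\zeta=\zeta^f$ and a centered Gaussian sequence $(G_n)_{n\ge0}$ with the following properties.
\begin{itemize}
\item[\rm(i)] If $t_N/\sqrt N\to0$, then $L_N(t_N)\approx\nu_{\zeta(t_N)}$.
\item[\rm(ii)] If $t_N/\sqrt N\to\tau\ne0$, then $L_N(t_N)\approx\nu_{\zeta'}$, where $\zeta_n'=e^{-i\tau G_n}\zeta_n(t_N)$.
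\item[\rm(iii)] If $|t_N|/\sqrt N\to\infty$ and $t_N/N\to0$, then $L_N(t_N)$ converges in law to the limit in Theorem~\ref{thm:static} with $g_n=|\zeta_n|^2$.
\item[\rm(iv)] If $t_N=\pi N/c$, then $L_N(t_N)\approx\nu_{\zeta'}$, where $\zeta'_n=e^{-it_Nn(n+a+b+1)}\zeta_n$.
\end{itemize}
If $f$ is not constant, then no subsequential limit in {\rm(ii)} or {\rm(iii)} is deterministic.
\end{theorem}

The motion in (i) is the mean-field motion: the map $f\mapsto\zeta^f$ sends analytic zero-free solutions of the mean-field equation to orbits of \eqref{flow} (Theorem~\ref{thm:meanfield}). For nonconstant $f$, the mean-field description of $L_N$ therefore breaks down exactly on the scale $\sqrt N$. After that, $L_N$ has the same limit as in a single eigenstate, and it becomes deterministic again at time $\pi N/c$. For comparison, general estimates for mean-field bosons such as \cite{RS} grow exponentially in time and reach times of order $\log N$. They do not cover the inverse square interaction either. Phase diffusion and revival on the scales $\sqrt N$ and $N$ are familiar in physics from few-mode approximations, see \cite{WWG}.

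We mention some other related work. For fixed $\beta$, Okounkov and Olshanski \cite{OO} found the limits of $P_\lambda$ when all but finitely many variables are set equal to an endpoint. Laws of large numbers for random partitions at high temperature, in the Jack case, are proved in \cite{CD}. Our mean-field equation is formally a version of the continuum Calogero--Moser equation \cite{ABW,GL}. The coordinates $\zeta_n$ are analogous to the Birkhoff coordinates of G\'erard and Kappeler \cite{GK} for the Benjamin--Ono equation, and to those of Badreddine \cite{Bad} for the defocusing chiral continuum Calogero--Moser equation on the torus. Moll \cite{Moll} showed that the Bohr--Sommerfeld rule gives the exact spectrum of the quantum Benjamin--Ono equation. To our knowledge, neither the limits in Theorem~\ref{thm:static}, beyond the ground state, nor those in Theorem~\ref{thm:dynamic} were known.

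Our proofs use neither the tridiagonal model nor the $\beta\leftrightarrow4/\beta$ duality. We mark one particle and diagonalize its Cherednik operator. This gives an exact formula, for finite $N$, for multiplication by the position of that particle. The use of an affine reflection as a raising operator is standard in the theory of nonsymmetric polynomials, compare \cite{KS}. The product $\prod_kF_k$ is a type $BC$ counterpart of a formula of Nazarov and Sklyanin \cite{NS} for Jack polynomials. The passage to the limit follows the idea of Wigner measures \cite{AN,LNR}.

Section~\ref{sec:poly} contains the exact formula and the proof of Theorem~\ref{thm:static}. Theorem~\ref{thm:dynamic} is proved in Sect.~\ref{sec:dyn}. Section~\ref{sec:assoc}, which does not depend on Sect.~\ref{sec:dyn}, collects the properties of $\nu_\zeta$ that we need.

\section{Multivariate Jacobi polynomials}\label{sec:poly}

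We start with bounds on the quantities \eqref{eta}--\eqref{r}. Let $\Gamma=\{g:g_n\ge0,\ \sum g_n\le1\}$, which is compact in the product topology. Regard $\gamma$ and $c$ as parameters such that $\varepsilon=\min(1,\,1+c,\,2\gamma+1,\,2\gamma+1+2c)>0$. For $g\in\Gamma$ and all choices of signs,
\begin{equation}\label{gaps}
 y_n^\pm-y_k^\pm\ge\varepsilon(n-k)\quad(n>k),\qquad y_n^\pm+y_k^\pm\ge\varepsilon(n+k)\quad(n+k\ge1).
\end{equation}
Thus $\eta_{j+1}-\eta_j\ge\varepsilon$ for all $j$, and $|\eta_j+\eta_k|\ge\varepsilon$ for $|j|\ne|k|$. For $k\ne|j|$ the number $F_k(\eta_j)$ is positive, and
\[
 |\log F_k(\eta_j)|\le \frac{Cg_k}{\big|k-|j|\big|}.
\]
It follows that $C^{-1}\le A_j\le C$, uniformly in $j$ and $g$. It also follows that $\eta_j$, $A_j$ and $s_{j,\pm j}$ are jointly continuous in $(g,\gamma,c)$. The conditions $a+1+c>0$ and $b+1+c>0$ give $|\rho_n|<1$.

In the next two lemmas $N$ is fixed, and $(a,b,\kappa)$ belongs to the convex set
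\begin{equation}\label{region}
 a,b>-1,\qquad \kappa N>-\min(1,a+1,b+1),\qquad \kappa<a+b+2 .
\end{equation}
The Selberg integral converges on this set. We put
\[
 \gamma_N=(a+b+1-\kappa)/2,\qquad c_N=\kappa N,
\]
and note that $\varepsilon>0$ for these values. For a partition $\lambda$, the symbols $\eta_j(\lambda)$, $u_j(\lambda)$, $s_{jk}(\lambda)$ and so on denote \eqref{eta}--\eqref{s} evaluated at $\gamma_N$, $c_N$ and $\zeta_n=\sqrt{m_n(\lambda)/N}$.

Write $x_i=(2+z_i+z_i^{-1})/4$ with $|z_i|=1$. Lift $\Prob_N$ to the measure on the torus that is invariant under the signed permutations, that is, under permutations and inversions of the $z_i$. Let $s_i$ invert $z_i$, and let $s_{ij}^\pm$ exchange $z_i$ with $z_j^{\pm1}$. On Laurent polynomials define
\[
 B_i^\pm=\frac1{\pm z_i-1}(1-s_i)+\frac12,\qquad
 B_{ij}^\pm=\frac1{z_iz_j^{\mp1}-1}(1-s_{ij}^\pm)+\frac12\quad(i<j),
\]
\[
 Y_i=z_i\partial_{z_i}+(b+\tfrac12)B_i^++(a+\tfrac12)B_i^-+\kappa\sum_{j>i}(B_{ij}^++B_{ij}^-)+\kappa\sum_{j<i}(B_{ji}^--B_{ji}^+).
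\]
These are the Cherednik operators of type $BC_N$. We quote two facts: \emph{the $Y_i$ commute, and they are symmetric in $L^2(\Prob_N)$} (\cite{Che} and \cite[Sect.~2]{Opd}). These facts are stated there for nonnegative multiplicities. They extend to \eqref{region} by analyticity in the parameters.

Let $\cK$ be the space of Laurent polynomials invariant under signed permutations of $z_2,\dots,z_N$. We use the same letter for its closure in $L^2(\Prob_N)$. Write $z=z_1$. The space $\cK$ is preserved by
\[
 s=s_1,\qquad r=z^{-1}s_1,\qquad Y=Y_1+\frac\kappa2,\qquad
 \Pi=\frac1{2N}\Big(1+s_1+\sum_{j\ge2}(s_{1j}^++s_{1j}^-)\Big).
\]
Here $s$ and $r$ are self-adjoint involutions, and $\Pi$ is the orthogonal projection of $\cK$ onto the symmetric functions of $x_1,\dots,x_N$. Since $sr=z$, the operator $X=(s+r)^2/4$ is multiplication by $x_1$. For a symmetric function $\Psi$ we therefore have
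\begin{equation}\label{moments}
 \Pi X^k\Psi=\bra{L_N,x^k}\Psi .
\end{equation}

\begin{lemma}\label{lem:relations}
On $\cK$, we have $Ys+sY=2\gamma_N+2c_N\Pi$. On all Laurent polynomials, $r$ commutes with $Y_2,\dots,Y_N$, and $(Y_1+\frac12)r+r(Y_1+\frac12)=a-b$.
\end{lemma}

\begin{proof}
The identity $(q^{-1}-1)^{-1}=-(q-1)^{-1}-1$ gives
\[
 sB_1^\pm s=s-B_1^\pm,\qquad sB_{1j}^\pm s=s_{1j}^\mp-B_{1j}^\mp .
\]
Hence $sY_1s+Y_1=(a+b+1)s+\kappa(2N\Pi-1-s)$. As $s\Pi=\Pi s=\Pi$, this is the first relation.

With $q=zz_j^{\mp1}$, we have $z^{-1}s_{1j}^\pm z=q^{-1}s_{1j}^\pm$ and $z^{-1}B_{1j}^\pm z=B_{1j}^\pm+q^{-1}s_{1j}^\pm$. Similarly $z^{-1}sz=z^{-2}s$ and $z^{-1}B_1^\pm z=B_1^\pm+(\pm z^{-1}+z^{-2})s$. Since $r=z^{-1}s=sz$, we get
\[
 rB_{1j}^\pm r=-B_{1j}^\mp,\qquad rB_1^\pm r=-B_1^\pm\mp r,\qquad r\,z\partial_z\,r=-z\partial_z-1 .
\]
The remaining assertions follow.
\end{proof}

The next lemma is the key step. It says that \eqref{s} and \eqref{r} already hold for finite $N$.

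\begin{lemma}\label{lem:basis}
The space $\cK$ has an orthonormal basis $\{e_{\lambda,j}\}$, indexed by the partitions $\lambda$ and the integers $j$ with $m_{|j|}(\lambda)>0$, such that
\[
 Ye_{\lambda,j}=\eta_j(\lambda)e_{\lambda,j},\qquad
 P_\lambda=\sum_ju_j(\lambda)e_{\lambda,j},\qquad
 se_{\lambda,k}=\sum_js_{jk}(\lambda)e_{\lambda,j}.
\]
If $\lambda^+$ is obtained from $\lambda$ by raising one part from $n$ to $n+1$, then $r$ acts on the pair $(e_{\lambda,n},e_{\lambda^+,-n-1})$ by the matrix \eqref{r} with $\rho_n=(a-b)/(2\eta_n(\lambda)+1-\kappa)$.
\end{lemma}

\begin{proof}
{\bf Step 1: the basis.} For $\mu\in\Z^N$, call the decreasing rearrangement of $(|\mu_i|)$ the shape of the monomial $z^\mu$. Let $\epsilon_i$ be the unit vectors of $\Z^N$. Attach the root $\alpha=\epsilon_i$ to $B_i^\pm$ and the root $\alpha=\epsilon_i\mp\epsilon_j$ to $B_{ij}^\pm$, and let $s_\alpha$ be the corresponding reflection. Summing a geometric progression, we find for each of these operators that
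\begin{equation}\label{triangular}
 Bz^\mu=\begin{cases}
 \frac12z^\mu+z^{s_\alpha\mu},&\mu\cdot\alpha>0,\\
 \frac12z^\mu,&\mu\cdot\alpha=0,\\
 -\frac12z^\mu,&\mu\cdot\alpha<0,
 \end{cases}
\end{equation}
modulo monomials with exponents strictly between $\mu$ and $s_\alpha\mu$. Those have smaller shapes.

Let $\widetilde V_\lambda$ be the orthogonal complement of the monomials of shape $<\lambda$ in the span of the monomials of shape $\le\lambda$. It is preserved by the signed permutations and, by symmetry, by the $Y_i$. Its invariant vectors are the multiples of $P_\lambda$. By \eqref{triangular}, the $Y_i$ are simultaneously triangular on $\widetilde V_\lambda$. The roots $\pm\alpha$, with the signs of the diagonal terms in \eqref{triangular}, form a positive system for which $\mu$ is dominant. So every joint eigenvalue on $\widetilde V_\lambda$ is a signed permutation of
\begin{equation}\label{joint}
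 \big(\lambda_i+\tfrac12(a+b+1)+\kappa(N-i)\big)_{1\le i\le N}.
\end{equation}

Put $V_\lambda=\widetilde V_\lambda\cap\cK$, so that $\cK$ is the orthogonal sum of the $V_\lambda$. Modulo smaller shapes, $V_\lambda$ has the basis $z^jM_j$, where $m_{|j|}(\lambda)>0$ and $M_j$ is the sum of the monomials in $z_2,\dots,z_N$ whose shape is $\lambda$ with one part $|j|$ removed. By \eqref{triangular}, the off-diagonal terms of $Y$ lower $j$. The diagonal term is
\[
 n+\gamma_N+\kappa\,\#\{i:\lambda_i\le n\}\quad(j=n\ge0),\qquad
 -n-\gamma_N-\kappa\,\#\{i:\lambda_i<n\}\quad(j=-n<0).
\]
These are the numbers $\eta_j(\lambda)$, and they are distinct by \eqref{gaps}. Let $e_{\lambda,j}\in V_\lambda$ be the unit eigenvector with a positive coefficient of $z^jM_j$. It has real coefficients and depends continuously on the parameters in \eqref{region}.

\medskip
{\bf Step 2: the operator $s$.} In this step and the next, assume that $1,a+b,\kappa$ are rationally independent. Then $\gamma_N\ne0$, $\eta_j\ne\pm\gamma_N$ and $\eta_j+\eta_k\ne0$ for all indices that occur in $V_\lambda$. Put $p_j=\bra{e_{\lambda,j},P_\lambda}\in\R$. By Lemma~\ref{lem:relations},
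\begin{equation}\label{Cauchy}
 \bra{e_{\lambda,j},se_{\lambda,k}}=\frac{2\gamma_N\delta_{jk}+2c_Np_jp_k}{\eta_j+\eta_k}.
\end{equation}
If $p_j$ were zero, the involution $s$ would have the eigenvalue $\gamma_N/\eta_j\ne\pm1$. So $p_j\ne0$, and $sP_\lambda=P_\lambda$ gives
\begin{equation}\label{fixed}
 \frac{\gamma_N}{\eta_j}+2c_N\sum_k\frac{p_k^2}{\eta_j+\eta_k}=1 .
\end{equation}
This says that the rational function
\[
 \Phi(\xi)=1+\frac{2c_N\xi}{\xi+\gamma_N}\sum_k\frac{p_k^2}{\xi-\eta_k}
\]
vanishes at every $-\eta_j$. Hence $\Phi(\xi)=\frac{\xi-\xi_*}{\xi+\gamma_N}\prod_j\frac{\xi+\eta_j}{\xi-\eta_j}$ for some $\xi_*$. The number of indices $j$ is odd exactly when $m_0>0$. So $\Phi(0)=1$ gives $\xi_*=\gamma_N$ if $m_0>0$, and $\xi_*=-\gamma_N$ otherwise. In both cases $\Phi=\prod_{n\ge0}F_n$, because $F_n=1$ when $m_n=0$.

Comparing residues at $\eta_j$, and using $y_n^+-y_n^-=c_Nm_n/N$, we obtain
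\[
 p_j^2=\frac{m_{|j|}}{N}A_j(\lambda)^2=u_j(\lambda)^2 .
\]
Once we know that $p_j>0$, formula \eqref{Cauchy} becomes \eqref{s}. For $s_{00}$ one also uses \eqref{fixed}.

\medskip
{\bf Step 3: the operator $r$.} Suppose $Y_1v=\xi v$ with $2\xi+1\ne0$, and put $\rho=(a-b)/(2\xi+1)$. By Lemma~\ref{lem:relations}, the vector $v'=(r-\rho)v$ satisfies $Y_1v'=-(\xi+1)v'$. In particular $v'\perp v$ and $\|v'\|^2=(1-\rho^2)\|v\|^2$.

Take $v=e_{\lambda,n}$ with $n\ge0$. Then $\xi=\eta_n(\lambda)-\kappa/2$ is the entry of \eqref{joint} at the first index $i$ with $\lambda_i=n$. Expand $v$ in joint eigenvectors of $Y_1,\dots,Y_N$ in $\widetilde V_\lambda$. The operator $r-\rho$ keeps their eigenvalues for $Y_2,\dots,Y_N$ and changes $\xi$ to $-(\xi+1)$. The new joint eigenvalues are signed permutations of \eqref{joint} for $\lambda^+$, and by rational independence they belong to no other partition. So $v'\in V_{\lambda^+}$. Its eigenvalue for $Y$ is $\eta_{-n-1}(\lambda^+)$, and therefore
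\[
 re_{\lambda,n}=\rho\, e_{\lambda,n}\pm\sqrt{1-\rho^2}\,e_{\lambda^+,-n-1}.
\]

\medskip
{\bf Step 4: the signs.} By continuity, the last formula and $p_j^2=u_j(\lambda)^2$ hold on all of \eqref{region}. On this connected set $u_j(\lambda)>0$ and $\rho^2<1$, so the signs are constant. At $a=b=-1/2$, $\kappa=0$, the measure on the torus is uniform and $e_{\lambda,j}$ is a positive multiple of $z^jM_j$. Both signs are positive there. This proves the formula for $s$ under rational independence, and it extends to \eqref{region} by continuity.
\end{proof}

\begin{lemma}\label{lem:model}
For every unit vector $\zeta$, the matrices $s$ and $r$ are self-adjoint involutions, $\|u\|=1$ and $su=u$. The map $\zeta\mapsto\nu_\zeta$ is continuous.
\end{lemma}

\begin{proof}
The claim about $r$ is clear. Suppose first that $\zeta$ is nonnegative and supported in $\{0,\dots,M\}$. Take $\kappa=c/N$ and partitions with $m_n/N\to g_n$, such that $m_n>0$ exactly for $n\le M$. The matrices $s(\lambda)$ converge to the block $|j|\le M$ of $s$, and $u(\lambda)\to u$. So this block is an involution that fixes the unit vector $u$. No entry of $s$ connects it to the other indices, and $M$ can be taken arbitrarily large. This settles the nonnegative case. Phases of $\zeta$ only conjugate $s$ and multiply $u$ by a diagonal unitary matrix.

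We have $|u_j|\le C|\zeta_{|j|}|$, and $|s_{jk}|\le C|\zeta_{|j|}|$ for $|j|\ne|k|$. Hence $u$ and each column of $s$ and $r$ depend continuously on $\zeta$ in $\ell^2$. All assertions follow by approximation.
\end{proof}

We now let $N\to\infty$. Let $\cF_p$ be the Hilbert space with orthonormal basis $|m\rangle$, where $m=(m_n)_{n\ge0}$ are nonnegative integers with sum $p$. This is the $p$th symmetric tensor power of $\ell^2$. Define the rescaled annihilation operators by
\[
 \an_n|m\rangle=\sqrt{m_n/N}\,|m-\delta_n\rangle ,
\]
where $\delta_n$ is the $n$th coordinate vector. We identify the symmetric functions in $L^2(\Prob_N)$ with $\cF_N$, and $\cK$ with $\ell^2(\Z)\otimes\cF_{N-1}$, by
\[
 P_\lambda=|m(\lambda)\rangle,\qquad e_{\lambda,j}=\delta_j\otimes|m(\lambda)-\delta_{|j|}\rangle .
\]

Let $\fm$ be a probability measure on the unit sphere of $\ell^2$. We say that unit vectors $\Psi_N\in\cF_N$ have the \emph{limit law} $\fm$ if, for all indices,
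\begin{equation}\label{limitlaw}
 \bra{\Psi_N,\an_{k_1}^*\cdots\an_{k_p}^*\an_{n_1}\cdots\an_{n_p}\Psi_N}\to
 \int\bar\zeta_{k_1}\cdots\bar\zeta_{k_p}\zeta_{n_1}\cdots\zeta_{n_p}\,d\fm(\zeta).
\end{equation}
If this holds with the point mass at $\zeta$, we say that they have the \emph{limit} $\zeta$. Such a limit is unique up to a global phase. A \emph{word} is a noncommutative polynomial $w$ in $s$, $r$, $\Pi$ and resolvents $(\xi-Y)^{-1}$, $\xi\notin\R$. It acts on $\cK$. For each $\zeta$ it also gives an operator $w(\zeta)$ on $\ell^2(\Z)$, with $\Pi=uu^*$ and $Y=\diag(\eta_j)$.

\begin{theorem}\label{thm:general}
Let $a,b>-1$ and $\kappa N\to c>-\min(1,a+1,b+1)$. Suppose that $\Psi_N$ have the limit law $\fm$. Then for every word $w$,
\begin{equation}\label{words}
 \bra{\Psi_N,w\Psi_N}\to\int\bra{u,w(\zeta)u}\,d\fm(\zeta).
\end{equation}
Under $|\Psi_N|^2d\Prob_N$, the empirical distribution $L_N$ converges in law to $\nu_\zeta$, where $\zeta$ has the law $\fm$.
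\end{theorem}

\begin{proof}
Call a sequence of operators \emph{elementary} if it is a fixed polynomial in the $\an_n$, the $\an_n^*$, and diagonal operators $H_N(m/N)$ such that $H_N$ converges uniformly to some $H\in C(\Gamma)$. Only the spaces $\cF_p$ with $p\le N$ will be visited, and there $\|\an_n\|\le1$. The \emph{symbol} is obtained by substituting $\zeta_n$, $\bar\zeta_n$ and $H(g)$. Approximate each $H$ by a polynomial in the variables $m_n/N=\an_n^*\an_n$, and use $[\an_n,\an_k^*]=\delta_{nk}/N$. Then \eqref{limitlaw} shows that the expectation of an elementary operator on $\cF_N$ converges to the integral of its symbol.

For $\Theta_N\in\cK$ and $\vartheta\in L^2(\fm;\ell^2(\Z))$, write $\Theta_N\sim\vartheta$ if the following holds. For each $\delta>0$, there are finitely many elementary operators $T_j:\cF_N\to\cF_{N-1}$ such that
\[
 \limsup_N\Big\|\Theta_N-\sum_j\delta_j\otimes T_j\Psi_N\Big\|\le\delta,\qquad
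 \Big\|\vartheta-\sum_jT_j(\zeta)\delta_j\Big\|_{L^2(\fm)}\le\delta .
\]
By the first paragraph, inner products converge under this relation.

By Lemma~\ref{lem:basis}, the $j$th component of $\Psi_N$, as an element of $\cK$, is $\an_{|j|}A_j\Psi_N$. The operator $\an_{|j|}A_j$ is elementary with symbol $u_j$. Since $\|\Psi_N\|=1=\|u\|$, the squared norm of the components with $|j|>M$ converges to $\int\sum_{|j|>M}|u_j|^2d\fm$. This is small for large $M$, so $\Psi_N\sim u$.

Next, regard our operators as matrices indexed by $\Z$ whose entries act on $\cF_{N-1}$. By Lemma~\ref{lem:basis},
\[
 \Pi_{jk}=\an_{|j|}A_jA_k\an_{|k|}^*,\qquad
 s_{jk}=2c_N\,\an_{|j|}\frac{A_jA_k}{\eta_j+\eta_k}\an_{|k|}^*\quad(|j|\ne|k|).
\]
The other entries of $s$, and all entries of $r$ and $(\xi-Y)^{-1}$, are diagonal operators. Let $U$ be one of the unitary operators $s$, $r$, $2\Pi-1$, $(\bar\xi-Y)(\xi-Y)^{-1}$. By the continuity noted after \eqref{gaps}, the entries of $U$ are elementary, and their symbols form the matrix $U(\zeta)$. This matrix is unitary by Lemma~\ref{lem:model}.

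We claim that $\Theta_N\sim\vartheta$ implies $U\Theta_N\sim U(\zeta)\vartheta$. It suffices to consider a finite sum $\Theta_N=\sum\delta_j\otimes T_j\Psi_N$. Then each component of $U\Theta_N$ is given by an elementary operator with the right symbol. Moreover $\|U\Theta_N\|=\|\Theta_N\|\to\|\vartheta\|=\|U(\zeta)\vartheta\|$, so the components with large $|j|$ are small as before. This proves the claim. Hence $w\Psi_N\sim w(\zeta)u$ for every word, and \eqref{words} follows.

Finally take $w=\Pi X^{k_1}\Pi\cdots\Pi X^{k_p}$. By \eqref{moments}, the expectation of $\prod_i\bra{L_N,x^{k_i}}$ converges to $\int\prod_i\bra{\nu_\zeta,x^{k_i}}d\fm$. For random probability measures on $[0,1]$, this is convergence in law.
\end{proof}

Applying \eqref{words} to $w^*\Pi w$ and to $w$, we see that if $\Psi_N$ have the limit $\zeta$, then
\begin{equation}\label{concentration}
 \big\|\Pi w\Psi_N-\bra{u,w(\zeta)u}\Psi_N\big\|\to0 .
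\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
For $\Psi_N=P_\lambda$, the left side of \eqref{limitlaw} vanishes unless the multisets $\{k_i\}$ and $\{n_i\}$ agree. When they agree, it converges to $\prod_ig_{n_i}$. So the limit law is that of $(\sqrt{g_n}e^{i\theta_n})$, and Theorem~\ref{thm:general} applies. The last two assertions follow from Lemmas~\ref{lem:onelevel} and~\ref{lem:random}.
\end{proof}

\section{Quantum beta Jacobi processes}\label{sec:dyn}

In this section $c>0$, $\kappa=c/N$, and $\Psi=\Psi_N$ is the state \eqref{initial}. The symbol $\Ex$ denotes expectation in this state. Thus functions of the particles are averaged against $|\Psi|^2d\Prob_N$, and functions of $\lambda$ against the probabilities $|\bra{P_\lambda,\Psi}|^2$. For vectors, $O(\cdot)$ and $o(\cdot)$ refer to the norm.

We first need the fluctuations of the initial beta ensemble. Uniform bounds on partition functions of the kind used here are known in other settings, see \cite{DG}. We include a proof that covers singular Jacobi weights.

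\begin{lemma}\label{lem:ensemble}
There is a probability measure $\nu=\nu^f$, with a positive density on $(0,1)$, such that $R(h)=\sqrt N\bra{L_N-\nu,h}$ satisfies
\[
 \sup_N\Ex\, e^{|R(h)|}\le C,\qquad \Ex\, e^{R(h)}\to e^{q(h)/2}
\]
for every bounded measurable $h:[0,1]\to\C$. Here $q$ is a complex quadratic form. The constant $C$ depends only on $a,b,c$, on a bound for $|h|$, and on upper and lower bounds for $|f|$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\ell(x,y)=\log|x-y|$ and $\ell\mu(x)=\int\ell(x,y)d\mu(y)$. Map a probability measure $\mu$ to the one proportional to $|f|^2x^a(1-x)^be^{2c\,\ell\mu}dx$. Since $\ell\le0$, Jensen's inequality bounds the density of the image by $Cx^a(1-x)^b$. The probability measures obeying this bound form a compact convex set, on which the map is continuous. Let $\nu$ be a fixed point, given by Schauder's theorem.

For a symmetric kernel $k$, let $\tilde k$ be its centering with respect to $\nu$ in both variables, and put $U(k)=N^{-1}\sum_{i\ne j}\tilde k(x_i,x_j)$. The density of $|\Psi|^2d\Prob_N$ with respect to $\nu^{\otimes N}$ is proportional to
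\begin{equation}\label{tilt}
 \exp\big(cU(\ell)-2c\bra{L_N,\ell\nu}\big).
\end{equation}
The function $\ell\nu$ is bounded, and the normalizing constant is bounded below by Jensen's inequality. Write $\Ex_0$ for expectation under $\nu^{\otimes N}$. We claim that $\sup_N\Ex_0e^{pU(\ell)}<\infty$ for every $p>0$.

Let $\ell_\delta=\frac12\log((x-y)^2+\delta^2)$ with $0<\delta\le1$. This kernel is bounded and conditionally negative definite, so $U(\ell_\delta)\le C_\delta$. The centering $k$ of $\ell-\ell_\delta$ is bounded above uniformly in $\delta$, and $\sigma=\sup_y\|k(y,\cdot)\|_{L^2(\nu)}$ tends to zero with $\delta$. Write
\[
 U(k)=2\sum_jH_j(x_j),\qquad H_j=N^{-1}\sum_{i<j}k(x_i,\cdot).
\]
Each $H_j$ has $\nu$-mean zero and is bounded above. Hence
\[
 \Ex_0\big[e^{4pH_j(x_j)}\mid x_1,\dots,x_{j-1}\big]\le\exp\big(C_p\|H_j\|^2_{L^2(\nu)}\big),
\]
with $C_p$ independent of $\delta$. The Cauchy--Schwarz and Jensen inequalities now give
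\[
 \big(\Ex_0e^{pU(k)}\big)^2\le\Ex_0\exp\Big(C_p\sum_j\|H_j\|^2\Big)\le\max_j\Ex_0\exp\big(C_pN\|H_j\|^2\big).
\]
By Hoeffding's inequality in Hilbert space \cite{Pin}, the probability that $\sqrt N\|H_j\|>t$ is at most $2e^{-t^2/(2\sigma^2)}$. Choosing $\delta$ small proves the claim.

Thus the densities are bounded in every $L^p(\nu^{\otimes N})$, and the first assertion follows from Hoeffding's inequality under $\nu^{\otimes N}$. For the second, diagonalize the Hilbert--Schmidt kernel $\tilde\ell$ on the mean zero functions, with real orthonormal eigenfunctions $\psi_k$ and eigenvalues $\mu_k\le0$. By the limit theorem for degenerate $U$-statistics \cite[Sect.~5.5]{Ser}, under $\nu^{\otimes N}$ the pair $(U(\ell),R(h))$ converges in law to $(\sum\mu_k(\xi_k^2-1),\sum\bra{\psi_k,h}\xi_k)$, where the $\xi_k$ are independent standard Gaussians. Uniform integrability gives the result with $q(h)=\sum_k\bra{\psi_k,h}^2/(1-2c\mu_k)$.
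\end{proof}

Next we construct $\zeta^f$. Choose a closed annulus $\{e^{-\delta}\le|z|\le e^{\delta}\}$ near which $f(x(z))$ is holomorphic and zero-free. Let $\cA$ be the Banach space of functions continuous on this annulus and holomorphic inside. For a measure $\mu$ on $[0,1]$, let $\hat\mu$ be its lift to the unit circle that is invariant under $z\mapsto z^{-1}$. Put $W=z\partial_z\log f$ and $D\varphi(z,v)=(\varphi(z)-\varphi(v))/(z/v-1)$. For $\varphi\in\cA$ with $\varphi'\in\cA$, define
\[
 \cY\varphi=z\varphi'+W\varphi+(b+\tfrac12)B_1^+\varphi+(a+\tfrac12)B_1^-\varphi+c\varphi+2c\int D\varphi(\cdot,v)\,d\hat\nu(v).
\]
Write $\varphi\Psi$ for $\varphi(z_1)\Psi$. It lies in the domain of the self-adjoint operator $Y$, as one sees by expanding it in a Laurent series. The definition of $Y$ gives
\begin{equation}\label{action}
 Y(\varphi\Psi)=\Big(\cY\varphi+2c\int D\varphi(\cdot,v)\,d(\hat L_N-\hat\nu)(v)+O(N^{-1})\Big)\Psi,
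\end{equation}
with an error that is uniform on the torus. The kernel $D\varphi$ has an absolutely convergent Fourier series. So by Lemma~\ref{lem:ensemble}, the integral in \eqref{action} is $O(N^{-1/2})$ in every $L^p(|\Psi|^2d\Prob_N)$, $p<\infty$.

The operator $iz\partial_z$ generates the rotations, which are isometries of $\cA$. Its resolvent is convolution with an integrable function, hence compact. The other terms of $\cY$ are bounded on $\cA$ by the maximum principle. Therefore $(\xi-\cY)^{-1}$ exists for large $|\operatorname{Im}\xi|$ and is meromorphic in $\C$. Fix $\xi_0$ with a large imaginary part, and call a word \emph{admissible} if it uses only the resolvents at $\xi_0$ and $\bar\xi_0$. Admissible words act on $\cA$, with $\cY$ in place of $Y$ and $\Pi\varphi=\int\varphi\,d\hat\nu$. By \eqref{action} and induction on the length of the word,
\begin{equation}\label{intertwine}
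 w(\varphi\Psi)=(w\varphi)\Psi+O(N^{-1/2}),\qquad\varphi\in\cA .
\end{equation}

\begin{lemma}\label{lem:zeta}
The states $\Psi_N$ have a limit $\zeta=\zeta^f$, and $\nu_\zeta=\nu^f$. Moreover, the following hold.
\begin{itemize}
\item[\rm(i)] For admissible words, the norm in \eqref{concentration} is $O(N^{-1/2})$.
\item[\rm(ii)] For every $n\ge0$, there is $\varphi_n$ in the domain of $\cY$ with $\cY\varphi_n=\eta_n(\zeta)\varphi_n$ and $\int|\varphi_n|^2d\hat\nu=1$.
\item[\rm(iii)] If $f$ is not constant, then $\zeta$ has at least two nonzero coordinates.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{action}, the quantity $\|Y\Psi\|^2=\Ex\sum_j\eta_j(\lambda)^2u_j(\lambda)^2$ is bounded. By \eqref{gaps} and the lower bound on $A_j$, so is $\Ex\sum_nn^2m_n/N$. Hence the one-particle density matrices $(\bra{\Psi,\an_k^*\an_n\Psi})_{n,k}$ are relatively compact in trace norm. The quantum de Finetti theorem \cite[Theorem~2.2 and Corollary~2.4]{LNR} states that, under this condition, every subsequence has a further subsequence with a limit law $\fm$ on the unit sphere.

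By \eqref{intertwine}, $\Pi w\Psi=(\int w1\,d\hat\nu)\Psi+O(N^{-1/2})$ for admissible $w$. Theorem~\ref{thm:general} then shows that for $\fm$-almost every $\zeta$,
\[
 \bra{u,w(\zeta)u}=\int w1\,d\hat\nu\quad\text{for all admissible }w.
\]
By Lemma~\ref{lem:inverse}, these numbers determine $\zeta$ up to a global phase. So the whole sequence has a limit $\zeta$. We also get $\nu_\zeta=\nu$ and (i).

By \eqref{words} and \eqref{intertwine}, the map $w1\mapsto w(\zeta)u$ extends to an isometry $\mathcal U:L^2(\hat\nu)\to\ell^2(\Z)$. It is onto by Lemma~\ref{lem:inverse}. Since Laurent polynomials are dense in $\cA$, it intertwines the admissible words on all of $\cA$. Thus $\mathcal U(\xi-\cY)^{-1}=(\xi-Y)^{-1}\mathcal U$ on $\cA$, whenever both resolvents exist. Integrate over a small circle around $\eta_n(\zeta)$, and apply the result to some $\varphi\in\cA$ with $(\mathcal U\varphi)_n=1$. We obtain $\varphi_n$ in the domain of $\cY$ with $\mathcal U\varphi_n=\delta_n$. This proves (ii), because $\mathcal U$ is injective on $\cA$.

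Suppose that $\zeta=\delta_n$. By Lemma~\ref{lem:onelevel}, $u=p(X)\delta_0$ for a polynomial $p$, so $1=p(x)\varphi_0$ on the circle. If $n\ge1$, then $p$ has a zero in $[0,1]$, which contradicts the continuity of $\varphi_0$. If $n=0$, then $\cY1=W+\gamma+c$ is constant. Since $W$ is odd under $z\mapsto z^{-1}$, it vanishes, and $f$ is constant.
\end{proof}

In particular, the random partition $\lambda$ obeys the law of large numbers $m_n(\lambda)/N\to|\zeta_n|^2$. The next two lemmas describe its fluctuations.

\begin{lemma}\label{lem:CLT}
The variables $S_n=\sqrt N(\eta_n(\lambda)-\eta_n(\zeta))$, $n\ge0$, converge jointly in law to a centered Gaussian sequence.
\end{lemma}

\begin{proof}
A function $H(\lambda)$ acts on $\cK$ by multiplication on each $V_\lambda$. It commutes with $s$. If $H$ changes by at most $\delta$ when a box is added to $\lambda$, then $\|[H,r]\|\le\delta$ by Lemma~\ref{lem:basis}. Expanding $\varphi\in\cA$ in powers of $z=sr$, we get
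\begin{equation}\label{commutator}
 \|[H,\varphi(z_1)]\|\le C_\varphi\,\delta .
\end{equation}

Fix real numbers $\theta_0,\dots,\theta_M$ and put $S=\sum\theta_nS_n$. By the law of large numbers, we can choose $\varepsilon_N\to0$, with $\varepsilon_N\sqrt N\to\infty$, such that $\max_{n\le M}|S_n|\le\varepsilon_N\sqrt N$ with probability tending to one. Let $\chi$ be the piecewise linear function of this maximum that equals $1$ below $\varepsilon_N\sqrt N$ and $0$ above $2\varepsilon_N\sqrt N$. Adding a box changes $S_n$ by at most $c/\sqrt N$. So \eqref{commutator} applies with $\delta=o(1)$ to both
\[
 H=\chi e^{-i(1-\sigma)S}\quad\text{and}\quad S_nH,\qquad 0\le\sigma\le1,\ n\le M.
\]

For $h$ holomorphic near $[0,1]$, put
\[
 \Psi_h=e^{R(h)}\Psi,\qquad v_n=\sqrt N\,(Y-\eta_n(\zeta))(\varphi_n\Psi_h).
\]
Formula \eqref{action} holds for $\Psi_h$ with $W$ replaced by $W+N^{-1/2}z\partial_zh$. By Lemma~\ref{lem:ensemble}, it follows that $\|v_n\|=O(1)$. Averaging over the marked particle gives
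\begin{equation}\label{way1}
 \Pi(\bar\varphi_nv_n)=\big(\fj_n(h)+R(h_n)\big)\Psi_h+o(1),
\end{equation}
where
\[
 \fj_n(h)=\int|\varphi_n|^2\,z\partial_zh\,d\hat\nu,\qquad
 h_n(x(v))=c\int\overline{\varphi_n(z)}\big(D\varphi_n(z,v)+D\varphi_n(z,v^{-1})\big)d\hat\nu(z).
\]
The function $h_n$ is holomorphic near $[0,1]$.

We compute $\bra{\varphi_nH\Psi,v_n}$ in a second way. Let $I_n$ be the projection onto the span of the $e_{\lambda,j}$ with $j=n$. On the support of $\chi$, the eigenvalues $\eta_j(\lambda)$ with $j\ne n$ stay away from $\eta_n(\zeta)$, by \eqref{gaps}. The bound on $v_n$ for $h=0$ therefore gives $\chi(1-I_n)(\varphi_n\Psi)=O(N^{-1/2})$. We also have $\sqrt N(Y-\eta_n(\zeta))I_n=S_nI_n$ and $|S_nH|\le2\varepsilon_N\sqrt N\chi$. Together with \eqref{commutator}, these facts yield
\begin{align*}
 \bra{\varphi_nH\Psi,v_n}
 &=\bra{HI_n(\varphi_n\Psi),v_n}+o(1)
 =\bra{S_nHI_n(\varphi_n\Psi),\varphi_n\Psi_h}+o(1)\\
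 &=\bra{\varphi_nS_nH\Psi,\varphi_n\Psi_h}+o(1)
 =\bra{S_nH\Psi,\Psi_h}+o(1).
\end{align*}
The last step uses $\Pi(|\varphi_n|^2\Psi_h)=\Psi_h+O(N^{-1/2})$. Since $H\Psi$ is symmetric, comparison with \eqref{way1} gives
\begin{equation}\label{weak}
 \bra{S_nH\Psi,\Psi_h}=\bra{H\Psi,(\fj_n(h)+R(h_n))\Psi_h}+o(1).
\end{equation}

Put $h^\theta=\sum\theta_nh_n$ and $\fj^\theta=\sum\theta_n\fj_n$, and take $h=i\sigma h^\theta$. All the errors above are uniform in $\sigma\in[0,1]$. By \eqref{weak}, the function
\[
 \Phi_N(\sigma)=\bra{\chi e^{-i(1-\sigma)S}\Psi,\Psi_{i\sigma h^\theta}}
\]
satisfies $\Phi_N'=\sigma\,\fj^\theta(h^\theta)\Phi_N+o(1)$. Now $\Phi_N(0)=\Ex\, e^{iS}+o(1)$, and $\Phi_N(1)\to e^{-q(h^\theta)/2}$ by Lemma~\ref{lem:ensemble}. Hence
\[
 \Ex\, e^{iS}\to\exp\big(-\tfrac12q(h^\theta)-\tfrac12\fj^\theta(h^\theta)\big).
\]
The exponent is a quadratic form in $\theta$. By L\'evy's theorem the limit is a characteristic function. It is even, hence real, so it belongs to a centered Gaussian vector.
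\end{proof}

Let $\lambda'_j=\sum_{n\ge j}m_n(\lambda)$, $j\ge1$, be the column lengths of $\lambda$.

\begin{lemma}\label{lem:spread}
Let $k=(k_n)$ be a nonzero real vector with finite support contained in $\supp\zeta$, and with $\sum k_n=0$. Put $d_j=\sum_{n\ge j}k_n$ and $Q=\sum_{j\ge1}d_j\lambda_j'$. If $\vartheta_N\to0$ and $\sqrt N|\vartheta_N|\to\infty$, then $\Ex\, e^{i\vartheta_NQ}\to0$.
\end{lemma}

\begin{proof}
We have $Q=\sum_nv_nm_n$ with $v_n=d_1+\dots+d_n$. Since $\sum k_nv_n=\sum d_j^2>0$ and $\sum k_n=0$, there are $n<l$ in $\supp\zeta$ with $v_n\ne v_l$. For fixed $\vartheta$, the states $e^{-i\vartheta Q}\Psi$ have the limit $\zeta^\vartheta=(e^{-i\vartheta v_j}\zeta_j)_{j\ge0}$.

Let $w$ be the admissible word obtained from the product \eqref{chain} for the pair $(n,l)$ by replacing each projection with a polynomial in the two resolvents. Put $T=\Pi w\Pi$, and let $\phi(\vartheta)$ be the value of $\bra{u,wu}$ at $\zeta^\vartheta$. The operator $Q$ commutes with $s$, $\Pi$ and $Y$, while $r$ changes it by $0$ or by some $\pm d_j$. Hence
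\[
 e^{i\vartheta Q}Te^{-i\vartheta Q}=\sum_{p\in\Lambda}e^{ip\vartheta}T_p
\]
for a finite set $\Lambda$ that depends neither on $N$ nor on the polynomials chosen. Each $T_p$ is a fixed linear combination of values of the left side. Applying \eqref{concentration} to $w^*$ and $e^{-i\vartheta Q}\Psi$, we get
\[
 \phi(\vartheta)=\sum_{p\in\Lambda}\phi_pe^{ip\vartheta},\qquad T_p^*\Psi=\bar\phi_p\Psi+o(1).
\]
By Lemma~\ref{lem:inverse}, the polynomials can be chosen so that $\phi$ is uniformly as close as we like to $C\bar\zeta_l\zeta_ne^{i\vartheta(v_l-v_n)}$, with $C>0$. Since $\Lambda$ is fixed, we can thus arrange that $\phi'(0)\ne0$.

By Lemma~\ref{lem:zeta}(i), $T\Psi=\phi(0)\Psi+O(N^{-1/2})$ and $T^*\Psi=\overline{\phi(0)}\Psi+O(N^{-1/2})$. Therefore
\begin{align*}
 O(N^{-1/2})=\bra{\Psi,[e^{i\vartheta_NQ},T]\Psi}
 &=\sum_p(e^{ip\vartheta_N}-1)\bra{T_p^*\Psi,e^{i\vartheta_NQ}\Psi}\\
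 &=\vartheta_N\big(\phi'(0)\,\Ex\, e^{i\vartheta_NQ}+o(1)\big).
\end{align*}
Dividing by $\vartheta_N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
In terms of columns, \eqref{energy} reads
\begin{equation}\label{columns}
 E_\lambda=\sum_{j\ge1}\lambda_j'\big(2j+a+b+\kappa(2N-1-\lambda'_j)\big).
\end{equation}
Let $T$ be a monomial as in \eqref{limitlaw}, with symbol $T(\zeta)$. It changes $m$ by an integer vector $k$ with $\sum k_n=0$, and so changes $\lambda_j'$ by $d_j=\sum_{n\ge j}k_n$. The resulting change of energy is
\[
 \sum_{j\ge1}d_j\big(2\eta_{j-1}(\lambda)+1\big)-\kappa\sum_jd_j^2=k\cdot\omega(\lambda)-\kappa\sum_jd_j^2,
\]
where $\omega_n(\lambda)=\sum_{0\le j<n}(2\eta_j(\lambda)+1)$. Since $\Psi$ has the limit $\zeta$, we have $T^*\Psi=\overline{T(\zeta)}\Psi+o(1)$. So for $t_N=o(N)$,
\begin{equation}\label{evolution}
 \bra{\Psi(t_N),T\Psi(t_N)}=T(\zeta)\,\Ex\, e^{it_Nk\cdot\omega(\lambda)}+o(1).
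\end{equation}

The torus $\{\zeta':|\zeta_n'|=|\zeta_n|\text{ for all }n\}$ is compact in $\ell^2$. Passing to a subsequence, we may assume that $\zeta(t_N)\to\zeta^*$. Let $(G_n)$ be the limit of $\sqrt N(\omega_n(\lambda)-\omega_n(\zeta))=2\sum_{j<n}S_j$, given by Lemma~\ref{lem:CLT}. If $t_N/\sqrt N\to\tau\in\R$, then \eqref{evolution} converges to $T(\zeta^*)\,\Ex\, e^{i\tau k\cdot G}$. Thus the limit law of $\Psi(t_N)$ is that of $(e^{-i\tau G_n}\zeta_n^*)$. Theorem~\ref{thm:general} and the continuity of $\zeta\mapsto\nu_\zeta$ give (i) and (ii).

For (iii), suppose that $k\ne0$ and $T(\zeta)\ne0$. Then $k$ is supported in $\supp\zeta$, and $k\cdot\omega(\lambda)=\text{const}-2\kappa Q$. Lemma~\ref{lem:spread} with $\vartheta_N=-2\kappa t_N$ shows that \eqref{evolution} tends to zero. So the limit law has independent uniform phases.

For (iv), note that $\lambda_j'(2N-1-\lambda_j')$ is even. For $t=\pi/\kappa$, formula \eqref{columns} therefore gives
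\[
 e^{-itE_\lambda}=\prod_ne^{-itn(n+a+b+1)m_n}.
\]
This only multiplies each $\an_n$ by a phase, and we conclude as in (i).

Finally, let $k$ be any vector as in Lemma~\ref{lem:spread}. Suppose that $k\cdot G$ had variance zero. Then $|\Ex\, e^{i\vartheta_NQ}|\to1$ whenever $\sqrt N\vartheta_N\to\infty$ slowly enough, which contradicts that lemma. So for $\tau\ne0$, the vector $(e^{-i\tau G_n}\zeta_n^*)$ has full support in the torus modulo global phases, as does the uniform law. The last assertion of the theorem now follows from Lemma~\ref{lem:zeta}(iii) and Lemma~\ref{lem:random}.
\end{proof}

It remains to relate \eqref{flow} to the mean-field equation. Put
\[
 k_f(x,y)=\frac{1}{x-y}\Big(x(1-x)\frac{f'(x)}{f(x)}-y(1-y)\frac{f'(y)}{f(y)}\Big).
\]
The equation is
\begin{equation}\label{MF}
 i\partial_tf+x(1-x)f''+\big(a+1-(a+b+2)x\big)f'+2cf\int k_f(x,y)\,d\nu^f(y)=0 .
\end{equation}
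It preserves the polynomials of degree at most $d$, on which it is an ordinary differential equation. Formally, for $x=\cos^2(\theta/2)$ and $\psi=|d\nu^f/d\theta|^{1/2}f/|f|$, it is the equation
\[
 i\partial_t\psi=-\psi''+V\psi+2\pi c\,(|\partial_\theta||\psi|^2)\psi+\pi^2c^2|\psi|^4\psi
\]
of \cite{ABW,GL}, up to a time-dependent phase and with an added P\"oschl--Teller potential $V$. We do not use this form.

\begin{theorem}\label{thm:meanfield}
Let $c>0$. Let $f_t$, $0\le t\le t_0$, be a solution of \eqref{MF} that is zero-free on $[0,1]$ and is $C^1$ in $t$ with values in the bounded holomorphic functions on a neighborhood of $[0,1]$. Put $\zeta=\zeta^{f_0}$. Then $\zeta^{f_t}=\zeta(t)$ up to a global phase. In particular, $\nu^{f_t}=\nu_{\zeta(t)}$.
\end{theorem}

\begin{proof}
Let $\Theta_t$ be the state \eqref{initial} built from $f_t$. The interaction term of $\cL$ multiplies it by $\kappa\sum_{i\ne j}k_{f_t}(x_i,x_j)$. So \eqref{MF} gives
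\[
 (i\partial_t+\cL)\Theta_t=\Big(C_N(t)+cN\iint k_{f_t}\,d(L_N-\nu^{f_t})^{\otimes2}+O(1)\Big)\Theta_t
\]
for a constant $C_N(t)$. By Lemma~\ref{lem:ensemble}, the right side is $C_N(t)\Theta_t+O(1)$, uniformly in $t$. Pairing with $\Theta_t$ shows that $\operatorname{Im}C_N(t)=O(1)$. By Duhamel's formula, there is $\delta>0$, independent of $N$, such that
\[
 |\bra{\Theta_{t'},e^{i(t'-t)\cL}\Theta_t}|\ge\tfrac12\quad\text{for }|t'-t|\le\delta .
\]
The first vector has the limit $\zeta^{f_{t'}}$. By \eqref{evolution}, the second has the limit $\zeta^{f_t}(t'-t)$. Compute the matrix element of $\an_k^*\an_n$ between them by acting on either side. Since their inner product stays away from zero, the two limits have the same products $\bar\zeta_k\zeta_n$. So they agree up to a global phase. Finitely many such steps cover $[0,t_0]$.
\end{proof}

\section{Associated Jacobi polynomials and the measures $\nu_\zeta$}\label{sec:assoc}

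In this section, $s$, $r$, $Y$ and $u$ are the objects on $\ell^2(\Z)$ attached to a unit vector $\zeta$. Arrange the indices in the chain
\[
 0,\ -1,\ 1,\ -2,\ 2,\ \dots
\]
Neighbors in this chain are joined alternately by an entry of $r$ and an entry of $s$. These entries are positive and do not depend on the phases of $\zeta$.

We first look at a single occupied level, where $X$ reduces to a Jacobi matrix. Recall that $\nu_{a,b,c}$, called Model~III in \cite{TT}, is the spectral measure of $BB^t$. Here $B$ is lower bidiagonal, with positive entries given by
\begin{equation}\label{ModelIII}
 B_{nn}^2=p_n(1-q_n),\qquad B_{n,n-1}^2=q_n(1-p_{n-1}),
\end{equation}
where
\[
 p_n=\frac{n+c+a+1}{2n+2c+a+b+2}\quad(n\ge0),\qquad q_0=0,\qquad q_n=\frac{n+c}{2n+2c+a+b+1}\quad(n\ge1).
\]

\begin{lemma}\label{lem:onelevel}
For $\zeta=\delta_0$, we have $u=\delta_0$ and $\nu_\zeta=\nu_{a,b,c}$. For $\zeta=\delta_l$ with $l\ge1$, we have $u=p(X)\delta_0$ for a real polynomial $p$ with a zero in $[0,1]$.
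\end{lemma}

\begin{proof}
In both cases $s_{jk}=0$ for $|j|\ne|k|$. Also $s_{00}=1$; for $l\ge1$ the two terms in the sum defining $s_{00}$ cancel. Each block $(n,-n)$ of $s$ is an involution with a positive off-diagonal entry. So the fixed space of $s$ has an orthonormal basis
\[
 v_0=\delta_0,\qquad v_n=\sqrt{1-q_n}\,\delta_n+\sqrt{q_n}\,\delta_{-n},\qquad q_n=\tfrac12(1-s_{nn}).
\]
Similarly, the fixed space of $r$ has an orthonormal basis
\[
 w_n=\sqrt{p_n}\,\delta_n+\sqrt{1-p_n}\,\delta_{-n-1},\qquad p_n=\tfrac12(1+\rho_n).
\]
The operator $X$ commutes with $s$, and on the fixed space of $s$ it is the compression of $(1+r)/2$. Its matrix there is the Jacobi matrix $BB^t$, where $B_{nk}=\bra{v_n,w_k}$ satisfies \eqref{ModelIII}.

For $\zeta=\delta_0$, we have $u=v_0$, $\eta_n=n+\gamma+c$ for $n\ge0$, and $s_{nn}=\gamma/\eta_n$ for $n\ge1$. This gives the values of $p_n$ and $q_n$ displayed before the lemma. For $\zeta=\delta_l$, we have $u=v_l=p(X)v_0$, where $p$ is the $l$th orthonormal polynomial of $BB^t$. Its zeros lie in $[0,1]$.
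\end{proof}

Next we recover $\zeta$ from the operators. Let $I_j$ be the projection onto $\delta_j$. For $0\le n<l$, consider the product that follows the chain from $n$ to $-l$,
\begin{equation}\label{chain}
 w_{nl}=I_{-l}\,r\,I_{l-1}\,s\,I_{-l+1}\cdots I_{n+1}\,s\,I_{-n-1}\,r\,I_n .
\end{equation}

\begin{lemma}\label{lem:inverse}
Let $c>0$ and $\xi_0\notin\R$, and consider the words that use only the resolvents at $\xi_0$ and $\bar\xi_0$.
\begin{itemize}
\item[\rm(i)] Each $I_j$ is a norm limit of polynomials in these two resolvents, and the polynomials depend only on $g$. Moreover $\bra{u,w_{nl}u}=C\bar\zeta_l\zeta_n$, where $C>0$ depends only on $g$, $n$ and $l$.
\item[\rm(ii)] The vectors $wu$ are dense in $\ell^2(\Z)$.
\item[\rm(iii)] The numbers $\bra{u,wu}$ determine $\zeta$ up to a global phase.
\end{itemize}
\end{lemma}

\begin{proof}
The eigenvalues $\eta_j$ are simple and isolated, so the first claim in (i) follows from the Stone--Weierstrass theorem. The constant $C$ is $A_nA_{-l}$ times the product of the entries along the chain. For (ii), some $I_nu$ is nonzero, and moving along the chain produces every $\delta_j$.

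The numbers in (iii) determine the spectral measure of $Y$ at $u$. Its atoms are the $\eta_j$ with $|j|\in\supp\zeta$, and $\eta_j>-1/2$ exactly when $j\ge0$. So we know the two sets
\[
 \{y_n^+:n\in\supp\zeta\},\qquad\{y_n^-:n\in\supp\zeta,\ n\ge1\}.
\]
For $n\in\supp\zeta$, the intervals $[y_n^-,y_n^+]$ are disjoint and increasing, and have lengths $cg_n>0$. The two sets therefore interlace, and $0\in\supp\zeta$ exactly when their smallest element belongs to the first set. Since $y_0^-=\gamma$, we know all these intervals. Their lengths give the nonzero values of $g$, and the formula $n=y_n^--\gamma-c\sum_{k<n}g_k$ gives the levels, one after another. Thus $g$ is determined. By (i), so are the products $\bar\zeta_l\zeta_n$.
\end{proof}

Finally, the relative phases are visible in the measure $\nu_\zeta$ itself.

\begin{lemma}\label{lem:random}
If $\zeta$ has at least two nonzero coordinates, then $\zeta'\mapsto\nu_{\zeta'}$ is not constant on the torus $\{\zeta':|\zeta_n'|=|\zeta_n|\text{ for all }n\}$.
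\end{lemma}

\begin{proof}
Let $n<l$ be consecutive elements of $\supp\zeta$, and put $d=l-n$. Let $\zeta'$ be obtained by multiplying the coordinates $\zeta_k$, $k\ge l$, by $e^{i\theta}$. Since $2X-1=(sr+rs)/2$ and $su=u$, the Chebyshev polynomial $T_d$ satisfies
\[
 \int T_d(2x-1)\,d\nu_{\zeta'}=\bra{u,r(sr)^{d-1}u},
\]
with the right side evaluated at $\zeta'$. Expand it as a sum over paths of indices. After conjugation by the diagonal matrix equal to $e^{i\theta}$ for $|j|\ge l$ and to $1$ elsewhere, only the two entries of $r$ between $l-1$ and $-l$ depend on $\theta$.

The vector $u$ vanishes at the indices with $n<|j|<l$, and these indices are joined only to their neighbors in the chain. So a path whose weight depends on $\theta$ has to run through the whole piece of the chain between $n$ and $-l$. This uses all $d$ factors $r$. There is one such path in each direction, and we obtain
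\[
 \int T_d(2x-1)\,d\nu_{\zeta'}=\text{const}+2C\operatorname{Re}\big(e^{-i\theta}\bar\zeta_l\zeta_n\big),\qquad C>0 .
\]
The right side is not constant in $\theta$.
\end{proof}

\end{document}
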